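\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\OL}{O_{L}}
\def\vth{{\bm\theta}}\def\vbe{{\bm\beta}}
\def\thin{\widehat{\vth}_{\rm int}}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\ve{{\bm e}}\def\vf{{\bm f}}
\def\vg{{\bm g}}\def\vr{{\bm r}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\mA{{\bm A}}\def\mE{{\bm E}}\def\mF{{\bm F}}\def\mG{{\bm G}}\def\mH{{\bm H}}
\def\mI{{\bm I}}\def\mJ{{\bm J}}\def\mM{{\bm M}}\def\mN{{\bm N}}\def\mO{{\bm O}}
\def\mP{{\bm P}}\def\mR{{\bm R}}\def\mS{{\bm S}}\def\mT{{\bm T}}\def\mU{{\bm U}}
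\def\mW{{\bm W}}\def\mX{{\bm X}}\def\mY{{\bm Y}}\def\mZ{{\bm Z}}
\def\mLa{{\bm\Lambda}}\def\mSi{{\bm\Sigma}}\def\mDe{{\bm\Delta}}\def\mXi{{\bm\Xi}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{propo}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}

\title{Learning from Aggregate Responses: Random Bags versus Data-Dependent Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To protect sensitive responses, a data holder may split the samples into bags and release only the average response of each bag. For linear regression, Javanmard, Chen, Mirrokni, Badanidiyuru and Fu found the limiting bias and variance of an estimator that interpolates between the bag-level and instance-level losses. Their theorem concerns standard Gaussian features and bags of one fixed size, formed independently of the data. We prove a finite-sample theorem in which the bags have arbitrary sizes and may be an \emph{arbitrary function of the features}. The features may be non-Gaussian, with dependent coordinates and any covariance. When the sample size $n$, the dimension and the number of bags are proportional, and the interpolation parameter is positive, the variance formula holds for every bagging rule up to $O(\sqrt{\log n/n})$. The bias formula holds up to $\varepsilon$ for every model orthogonal to a subspace of dimension $O(\varepsilon^{-2}\log n)$. Both orders are optimal. In particular, clustering such features gives no first-order gain over random bags for a generic model. For Gaussian features we also find the exact error when the bags depend on the responses or on a pilot model, where the gain can be of first order.
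\end{abstract}

\section{Introduction}

In advertising measurement, pooled medical testing and other applications, a learner sees the features of each individual but sees the responses only as group averages. The party that forms the groups usually has the features in hand, and it is natural for it to put similar samples together. We ask how much this changes the risk of the trained model in high dimensions.

The setup is as follows. There are $n$ samples $(\vx_i,y_i)\in\sR^d\times\sR$ and a partition $\cB=\{B_1,\dots,B_m\}$ of $[n]$ into $m$ nonempty bags. The bags may differ in size, and $k=n/m$ denotes their average size. Write $\bar y_a$ and $\bar\vx_a$ for the averages over $B_a$. The learner receives the features, the partition and $\bar y_1,\dots,\bar y_m$. Two losses are in common use.
\begin{itemize}[leftmargin=*]
\item {\bf Bag-level loss:} average predictions are compared with average responses,
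\[
\mathcal L_{\rm bag}(\vth)=\frac1n\sum_{a=1}^m|B_a|\,(\bar y_a-\bar\vx_a^\top\vth)^2 .
\]
\item {\bf Instance-level loss:} each sample is labelled with the average response of its bag,
\[
\mathcal L_{\rm ins}(\vth)=\frac1n\sum_{a=1}^m\sum_{i\in B_a}(\bar y_a-\vx_i^\top\vth)^2 .
\]
\end{itemize}
\citet{jcmbf} introduced the interpolating estimator
\begin{equation}\label{eq:int}
\thin=\arg\min_{\vth}\ (1-\rho)\mathcal L_{\rm bag}(\vth)+\rho\,\mathcal L_{\rm ins}(\vth),\qquad\rho\in[0,1].
\end{equation}
Their main result (Theorem 2.5 there) gives its limiting bias and variance when $\vx_i\sim N(0,\mI_d)$, $n/d\to\psi>1$, all bags have the same fixed size, and $\cB$ is independent of the data. Their proof conditions on the bags and applies a Gaussian comparison inequality. It does not apply to bags computed from the features, because the features are no longer Gaussian given such bags. We show that the formulas survive nonetheless, and we determine the order of the exceptions.

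\subsection{Summary of contributions and organization of the paper}
\begin{enumerate}[leftmargin=*]
\item[$(i)$] Section~\ref{sec:main} gives the main result, Theorem~\ref{thm:main}. It bounds the distance of the bias and the variance from explicit formulas, for every rule that forms the bags from the features. The rule enters only through the mutual information between the bags and the features, which never exceeds $n\log m$. The theorem is non-asymptotic, allows non-Gaussian features, and puts no upper bound on $n/d$ or on the bag sizes.
\item[$(ii)$] Section~\ref{sec:disc} recovers the theorem of \citet{jcmbf} as a special case and compares curated with random bags. A rule can reduce the variance by a fraction of order at most $\sqrt{k\log (em)/d}$. For fixed $\rho>0$, it can change the bias by more than $\varepsilon$ in only $O(\varepsilon^{-2}\log(em))$ orthogonal directions. We construct rules that attain these orders.
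\item[$(iii)$] Section~\ref{sec:resp} treats bags formed from the responses and finitely many linear scores, for Gaussian features. It gives the exact error for every such rule, and closed forms for bags obtained by sorting the responses or the predictions of a pilot model.
\end{enumerate}

\subsection{Related work}

\noindent{\bf Bags independent of the data.}
The closest work is \citet{jcmbf}, to whom the estimator and the limiting formulas are due. At $\rho=1$ with Gaussian features, a rotation turns their problem into least squares on two pooled samples with different models, which was analyzed by \citet{yang}. Precise asymptotics for regression with a fixed linear dependence among the samples were obtained by \citet{atanasov} and, with a universality theorem, by \citet{moniri}. Sample complexity bounds for general hypothesis classes and random bags appear in \citet{li} and \citet{busa}. In these works the operator that mixes the samples is not chosen by looking at the features.

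\medskip
\noindent{\bf Curated bags.}
\citet{chen} study bags whose members share feature values. For the instance-level loss, \citet{priorboost} show that an upper bound on the risk is minimized by one-dimensional clustering of the expected responses. They propose sorting by a prior model and bound the resulting risk up to constants. \citet{agarwal} give upper bounds for further losses and propose $k$-means on the features as a label-agnostic heuristic. We obtain the risk with its exact leading constant, together with a lower bound that applies to all label-agnostic rules. We are not aware of earlier results of either kind.

\medskip
\noindent{\bf Other related works.}
Our proof draws on three known ideas. Spectral statistics of $n\times n$ random matrices concentrate at speed $n^2$ \citep{gz}, and such concentration has been played against families of smaller entropy in free probability; see, e.g., \citet{hayes}. The effect of a data-dependent choice can be bounded by mutual information \citep{russo,xu}. For a fixed partition, we adapt the leave-one-out method \citep{sb,elkaroui}, which \citet{louart} developed for concentrated vectors.

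\section{Main results}\label{sec:main}

\subsection{Intuition: a partition carries little information}

Suppose that $n$, $m$ and $d$ are comparable. For a fixed partition, the variance of $\thin$ is a normalized trace that depends on all $nd$ entries of the feature matrix $\mX\in\sR^{n\times d}$. After a truncation, it deviates from its mean by $\varepsilon$ with probability about $e^{-cn^2\varepsilon^2}$. There are at most $e^{n\log m}$ partitions, so no choice among them produces a deviation much larger than $\sqrt{\log m/n}$.

The bias at a given model concentrates only at speed $n$, and a rule can change it. However, changing it in $r$ orthogonal directions at once is an event of probability about $e^{-crn\varepsilon^2}$. A rule can therefore affect about $\varepsilon^{-2}\log m$ directions. The concentration we need is supplied by the following assumption.

\begin{assumption}{\bf (Features)}\label{ass:x}
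The rows $\vx_i$ of $\mX$ are i.i.d.\ with mean zero and covariance $\mSi\succ0$. For some $K\ge1$, the vector $\tilde\vx=\mSi^{-1/2}\vx_1$ satisfies the log-Sobolev inequality ${\rm Ent}(g^2(\tilde\vx))\le2K\,\E\|\nabla g(\tilde\vx)\|^2$ for all smooth $g$. Moreover, $\vu^\top\tilde\vx$ has a density bounded by $K$ for every unit vector $\vu$.
\end{assumption}

This holds with an absolute constant $K$ for every nondegenerate centered Gaussian law, and for invertible linear images of the uniform law on a centered cube or ball. It also holds when $\tilde\vx$ has density $e^{-U}$ with $\nabla^2U\succeq\mI/K$.

Let $\cI=I(\mX;\cB)$ be the mutual information between the features and the partition. It is zero for random bags, and $\cI\le n\log m$ for every rule. The next lemma is a form of the bound of \citet{russo}.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{ass:x} hold with $\mSi=\mI$. For each partition $b$, let $\Psi_b\ge0$ be a function of $\mX$ that is $L$-Lipschitz in Frobenius norm and has $\E\Psi_b(\mX)\le a$. Then every random partition $\cB$ satisfies
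\[
\E\,\Psi_{\cB}(\mX)^2\le2a^2+8KL^2(1+\cI).
\]
If $\sP(\mX\in S_b)\le p<1$ for every $b$, then $\sP(\mX\in S_\cB)\le(\cI+\log2)/\log(1/p)$.
\end{lemma}
All proofs are in the appendix.

\subsection{Linear models: a precise theory for arbitrary bags}

The responses follow the model $y_i=\vx_i^\top\vth_0+w_i$, where the $w_i$ are i.i.d., independent of $\mX$, with mean zero and variance $\sigma^2>0$.

\begin{assumption}{\bf (Bags)}\label{ass:bags}
The number of bags $m$ is deterministic, and the noise $\vw$ is independent of $(\mX,\cB)$. The joint law of $\mX$ and $\cB$ is otherwise arbitrary.
\end{assumption}

Write $\|\vv\|_\mSi^2=\vv^\top\mSi\vv$. The prediction risk given the features and the bags is
\[
\E\big[\|\thin-\vth_0\|_\mSi^2\,\big|\,\mX,\cB\big]=\Bias(\vth_0)+\Var,
\]
where
\[
\Bias(\vth_0)=\big\|\E[\thin|\mX,\cB]-\vth_0\big\|_\mSi^2,\qquad \Var=\tr\big(\mSi\Cov(\thin|\mX,\cB)\big).
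\]
We regard the bias as a quadratic form in the true model, with $(\mX,\cB)$ held fixed. If the minimizer in (\ref{eq:int}) is not unique, both quantities are set to $+\infty$.

\begin{assumption}{\bf (Parameters)}\label{ass:par}
For some $\delta\in(0,1)$ we have $n\ge(1+\delta)d+1$, and $\rho\in[0,1]$ lies in one of two ranges:
\[
\text{(R)}\quad\rho n\ge\delta\max(m,d),\qquad\qquad\text{(S)}\quad \rho n<\delta m\ \text{ and }\ m\ge(1+\delta)d+1 .
\]
\end{assumption}
Range (R) contains every $\rho\ge\delta$. When $m\ge(1+\delta)d+1$, the two ranges together cover $[0,1]$.

To state the formulas, let $t_*>0$ be the unique solution of
\begin{equation}\label{eq:fp}
mh_1+(n-m)h_2=d,\qquad h_1=\frac{t_*}{1+t_*},\quad h_2=\frac{\rho t_*}{1+\rho t_*}.
\end{equation}
Put $\alpha=(n-m)h_2/d$ and $D=d-mh_1^2-(n-m)h_2^2$, and define
\begin{equation}\label{eq:BV}
\sB=\alpha^2+\frac{\alpha^2mh_1^2+(1-\alpha)^2(n-m)h_2^2}{D},\qquad \sV=\frac{mh_1^2}{D}.
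\end{equation}
Finally, $s=m+\rho(n-m)$ plays the role of an effective sample size.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:x}, \ref{ass:bags} and \ref{ass:par} hold. There are a constant $C=C(K,\delta)$ and an event $\Omega$, determined by $\mX$ alone and of probability at least $1-2e^{-n}$, such that in range {\rm(R)} the following bounds hold.
\begin{itemize}
\item {\bf Bias}: For every $r\le d$ and all deterministic $\mSi$-orthonormal vectors $\vth_1,\dots,\vth_r$,
\begin{equation}\label{eq:bias}
\sum_{j=1}^r\E\Big[\big(\Bias(\vth_j)-\sB\big)^2\,\bm 1_\Omega\Big]\le\frac Cs\Big(\frac{rn}{d}+\cI\Big).
\end{equation}
\item {\bf Variance}:
\begin{equation}\label{eq:var}
\E\bigg[\Big(\sqrt{\frac{\Var}{\sigma^2\sV}}-1\Big)^2\,\bm 1_\Omega\bigg]\le C\,\frac{n+\cI}{md}.
\end{equation}
\end{itemize}
In range {\rm(S)}, both bounds hold with each deviation replaced by its negative part. They also hold as written if $\Omega$ is replaced by an event of probability at least $1-C(1+\cI)/m$.
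\end{thm}

Since $\cI\le n\log m$ and $s\ge\max(m,\rho n)$, for every rule the right-hand sides of (\ref{eq:bias}) and (\ref{eq:var}) are at most
\begin{equation}\label{eq:worst}
C\min(k,1/\rho)\log(em)\qquad\text{and}\qquad C\,\frac{k\log(em)}{d},
\end{equation}
respectively. The first of these does not grow with $r$, although the sum may run over a whole basis. Note also that $\sB$ and $\sV$ depend on the bags only through their number, so the individual bag sizes have no first-order effect.

\section{Discussion}\label{sec:disc}

\subsection{Comparison between curated and random bags}

The bound (\ref{eq:bias}) confines the effect of a rule to a small subspace.

\begin{coro}\label{cor:sub}
In range {\rm(R)}, for every rule and every $\varepsilon>0$ there is a deterministic subspace $\cV$ with
\[
\dim\cV\le C\varepsilon^{-2}\min(k,1/\rho)\log(em)
\]
such that $\E[(\Bias(\vth_0)-\sB)^2\bm 1_\Omega]\le\varepsilon^2$ whenever $\|\vth_0\|_\mSi=1$ and $\vth_0$ is $\mSi$-orthogonal to $\cV$. If instead $\mSi^{1/2}\vth_0$ is uniform on the unit sphere and independent of $(\mX,\cB)$, this expectation is at most $C\min(k,1/\rho)\log(em)/d$. In range {\rm(S)}, the same holds for the negative part of $\Bias(\vth_0)-\sB$.
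\end{coro}

We next pass to the regime of \citet{jcmbf}, and write the limits in their notation.

\begin{coro}\label{cor:prop}
Let Assumptions~\ref{ass:x} and \ref{ass:bags} hold with $K$ and $\sigma$ fixed. Suppose that $d\to\infty$, $n/d\to\psi\in(1,\infty)$, $n/m\to k\in[1,\infty)$ and $\|\vth_0\|_\mSi\to1$, and fix $\rho\in(0,1]$. Let $u_*,v_*>0$ solve
\[
\frac{\psi}{1+u}+\frac{\rho\psi(k-1)}{\rho+u}=k,\qquad\frac{\psi(1+v)}{(1+u)^2}+\frac{\rho^2\psi(k-1)}{(\rho+u)^2}=k,
\]
and let $\alpha_*=1-\psi/(k(1+u_*))$. For every sequence of bagging rules, the following limits hold in probability.
\begin{itemize}
\item {\bf Bias}: We have
\[
\Bias(\vth_0)\to\alpha_*^2+\frac{\alpha_*^2}{\frac{(k-1)\psi}{k^2(1-\alpha_*)^2}-\frac{\alpha_*^2}{k(1-\alpha_*)^2}-\frac{k-1}{k}}
\]
(read as $0$ if $k=1$) under any one of these conditions: $\cI=o(n)$; the direction of $\mSi^{1/2}\vth_0$ is uniform and independent of $(\mX,\cB)$; or the $\mSi$-orthogonal projection of $\vth_0$ onto a certain deterministic subspace of dimension $O(\log^2n)$, which depends on the rule, has vanishing $\mSi$-norm.
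\item {\bf Variance}: $\Var\to\sigma^2/v_*$, with no further condition.
\end{itemize}
For $\rho=0$ and $\psi>k$, every rule has $\Var\ge\sigma^2k/(\psi-k)-o_P(1)$. If $\cI=o(n)$, then $\Var\to\sigma^2k/(\psi-k)$ and $\Bias(\vth_0)\to0$.
\end{coro}

The theorem of \citet{jcmbf} is the case of standard Gaussian features, equal bag sizes and $\cI=0$.

Beyond the proportional regime, (\ref{eq:worst}) gives a limit on label-agnostic curation. Suppose that $d\gg k\log(em)$ and that the direction of $\vth_0$ is uniform. Then no rule improves on random bags by more than $o(1)$ in bias or a factor $1-o(1)$ in variance. This covers $k$-means, and also exhaustive search over all partitions, at every $\rho$ allowed by Assumption~\ref{ass:par}. Assumption~\ref{ass:x} matters for this conclusion. It excludes categorical features and well-separated clusters, where bags of nearly identical samples may exist.

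\subsection{Sharpness of the bounds}

\begin{propo}\label{pro:sharp}
Let $\vx_i\sim N(0,\mI_d)$, $\rho=1$ and $n=mk\ge2d$ with integers $m,k\ge2$. There are absolute constants $c,C>0$ for which the following hold.
\begin{itemize}
\item {\bf Bias}: Let $k=2$ and $C\log n\le r\le\min(d,\sqrt n)$. For every $r$-dimensional subspace, there is a rule that pairs the samples using only their features and satisfies
\[
\E\Bias(\vth_0)\le\sB-c\sqrt{\log n/r}\qquad\text{for all unit vectors $\vth_0$ in that subspace.}
\]
\item {\bf Variance}: If $d\ge Ck\log m$, there is a rule that forms bags of size $k$ using only the features and satisfies
\[
\E\Var\le\sigma^2\sV\,\big(1-c\sqrt{k\log m/d}\big).
\]
\end{itemize}
\end{propo}

The first part shows that the left side of (\ref{eq:bias}) can be of order $\log n$. It also shows that the dimension $\varepsilon^{-2}\log n$ in Corollary~\ref{cor:sub} is needed, since an $r$-dimensional subspace contains a unit vector orthogonal to any subspace of smaller dimension. The second part shows that the variance bound in (\ref{eq:worst}) has the right dependence on each of $k$, $m$ and $d$.

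\section{Bags that depend on the responses}\label{sec:resp}

A curator who sees the responses, or who has a good pilot model, can aim at the direction of $\vth_0$. We now compute the resulting error for Gaussian features. We take $\mSi=\mI$, since a general covariance reduces to this case by whitening. Let $\mP\in\sR^{n\times n}$ be the orthogonal projection that replaces each entry of a vector by its average over the bag, and put
\[
\mH=h_1\mP+h_2(\mI-\mP).
\]

\begin{thm}\label{thm:resp}
Let $\vx_i\sim N(0,\mI_d)$, $d\to\infty$, $n/d\to\psi\in(1,\infty)$ and $n/m\to k\in(1,\infty)$, and fix $\rho\in(0,1]$, $\sigma$ and an integer $p$. Let $\mU\in\sR^{d\times p}$ be deterministic with orthonormal columns, let $\vth_0=\mU\va_0$ with $\|\va_0\|=O(1)$, and put $\mF=\mX\mU$. Suppose that the partition into $m$ bags is an arbitrary function of $\vy$, $\mF$ and independent randomness. Then
\[
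\|\thin-\vth_0\|^2=\|\widehat\va-\va_0\|^2+\frac{\|\mH(\mP\vy-\mF\widehat\va)\|^2}{D}+O_P(n^{-1/2}),
\qquad\widehat\va=(\mF^\top\mH\mF)^{-1}\mF^\top\mH\mP\vy .
\]
\end{thm}

The vector $\widehat\va$ is the estimator (\ref{eq:int}) for the $p$ features $\mF$, with $\rho$ replaced by $h_2/h_1\ge\rho$. Thus the remaining $d-p$ features strengthen the regularization and add the second error term.

\begin{coro}\label{cor:sort}
In the setting of Theorem~\ref{thm:resp}, let $\|\vth_0\|=1$ and let the noise is Gaussian. Sort the samples by a score and cut the list into consecutive bags of a fixed size $k\ge2$.
\begin{itemize}
\item {\bf Sorting by a pilot model:} If the score is $\vx_i^\top\vth_{\rm p}$ for a deterministic unit vector with $\vth_{\rm p}^\top\vth_0=\gamma$, then
\[
\|\thin-\vth_0\|^2=(1-\gamma^2)\,\sB+\sigma^2\sV+o_P(1).
\]
\item {\bf Sorting by the response:} If the score is $y_i$, put $\nu=\frac{(k-1)\sigma^2}{k(1+\sigma^2)}$ and $a=\frac{h_1}{(1-\nu)h_1+\nu h_2}$. Then
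\[
\|\thin-\vth_0\|^2=(a-1)^2+\frac nD\Big[h_1^2\big(1+\sigma^2-2a+(1-\nu)a^2\big)+h_2^2\nu a^2\Big]+o_P(1).
\]
\end{itemize}
\end{coro}

The first formula gives the exact effect of one round of the sorting strategy of \citet{priorboost}, with equal bag sizes. It removes a fraction $\gamma^2$ of the bias and leaves the variance unchanged. At $\rho=1$ the second formula tends to $\sigma^2/(\psi-1)$, the risk of least squares on the individual responses.

\section{Conclusion}

The bias and variance formulas for random bags extend to bags of arbitrary sizes chosen by any feature-based rule, and to a broad class of non-Gaussian features. For fixed $\rho>0$ and $d\gg k\log(em)$, a rule has a first-order effect only on the bias, and only in about $\log m$ directions. For Gaussian features we computed this effect when the rule uses the responses or a pilot model. Our results do not cover discrete features, or rules that use the responses and all the features together. For $\rho$ near zero and an unrestricted rule, we prove only the lower bound on the risk.

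\clearpage
\appendix

\section{Standard facts and proof of Lemma~\ref{lem:transfer}}

For matrices, $\|\cdot\|$ is the operator norm, and Lipschitz constants refer to the Frobenius norm $\|\cdot\|_F$. Unless stated otherwise, constants depend only on $K$ and $\delta$. We use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The log-Sobolev inequality with constant $K$ is preserved by products and by linear maps of norm at most one. It implies $\E e^{u(g-\E g)}\le e^{KL^2u^2/2}$ for $L$-Lipschitz $g$ and all real $u$ \citep[Chapter 5]{ledoux}.
\item It also implies $\|g-\E g\|_{L^p}\le C\sqrt{Kp}\,\big\|\|\nabla g\|\big\|_{L^p}$ for $p\ge2$ \citep{aida}.
\item If $\xi_i$ are independent with densities bounded by $K$ and $\sum c_i^2=1$, then $\sum c_i\xi_i$ has density bounded by $\sqrt2K$ \citep[Theorem 1.2]{rv}.
\item If $g:\sR\to\sR$ is $L$-Lipschitz and $\mM,\mM'$ are symmetric, then $\|g(\mM)-g(\mM')\|_F\le L\|\mM-\mM'\|_F$. Indeed, in terms of eigenpairs the square of the left side is $\sum_{i,j}(g(\lambda_i)-g(\lambda_j'))^2(\vu_i^\top\vu_j')^2$.
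\item (Sudakov's inequality.) If $\vx$ is standard Gaussian and $\vv_1,\dots,\vv_N$ are at pairwise distances at least $a$, then $\E\max_j\vx^\top\vv_j\ge ca\sqrt{\log N}$ \citep[Section 7.4]{vershynin}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\cB'$ be a copy of $\cB$ independent of $\mX$. The Donsker--Varadhan inequality states that $\E g(\mX,\cB)\le\cI+\log\E e^{g(\mX,\cB')}$. Take $g(\mX,b)=(\Psi_b(\mX)-\E\Psi_b)^2/(4KL^2)$. Integrating (F1) against a Gaussian variable $u$ gives $\E e^{g(\mX,b)}\le\sqrt2$ for each $b$, and the first claim follows. For the second, take $g(\mX,b)=\log(1/p)\bm 1\{\mX\in S_b\}$, for which $\E e^{g(\mX,b)}\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Replacing $\vx_i$ by $\mSi^{-1/2}\vx_i$ and $\vth$ by $\mSi^{1/2}\vth$ preserves the bias, the variance and $\cI$. We may therefore assume $\mSi=\mI$. Let $\mP$ be the averaging projection, so that $P_{ij}=1/|B_a|$ if $i,j\in B_a$ and $P_{ij}=0$ if $i,j$ lie in different bags. Following \citet{jcmbf}, put
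\[
\mLa=\rho(\mI-\mP),\qquad\mE=\mP+\mLa,\qquad\mA=\mX^\top\mE\mX .
\]
The loss in (\ref{eq:int}) equals $n^{-1}(\mP\vy-\mX\vth)^\top\mE(\mP\vy-\mX\vth)$. Hence $\thin=\mA^{-1}\mX^\top\mP\vy$, and
\begin{equation}\label{eq:exact}
\Bias(\vth)=\|\mA^{-1}\mX^\top\mLa\mX\vth\|^2,\qquad\Var=\sigma^2\|\mP\mX\mA^{-1}\|_F^2 .
\end{equation}

\paragraph{Orders of magnitude.}
We have $s=\tr\mE\ge\max(m,\rho n,\delta d)$. Also $s\le(1+1/\delta)\rho n$ in range (R), and $s\le2m$ in range (S). Define
\[
\varphi(t)=\tr\big(t\mE(\mI+t\mE)^{-1}\big),\qquad\text{so that}\qquad\varphi'(t)=\tr\big(\mE(\mI+t\mE)^{-2}\big)\in\Big[\frac{s}{(1+t)^2},\,s\Big].
\]
Then $\varphi(t_*)=d$ and $D=t_*\varphi'(t_*)$. In range (R), $nh_2\le d$ gives $t_*\le d/(\rho(n-d))\le C$. In range (S), $mh_1\le d$ gives $t_*\le d/(m-d)\le C$. It follows that
\begin{equation}\label{eq:orders}
t_*\asymp d/s,\qquad D\asymp d,\qquad\sV\asymp md/s^2,\qquad\sB\le C .
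\end{equation}

\paragraph{Conditioning.}
The next lemma is proved in Appendix~\ref{app:sv}.

\begin{lemma}\label{lem:sv}
Let $\mZ\in\sR^{N\times d}$, with $N\ge(1+\delta)d$, have independent rows, each with a law as in Assumption~\ref{ass:x} with covariance $\mI$ and constant $\sqrt2K$. With probability at least $1-2e^{-N}$, all singular values of $\mZ$ lie in $[c_0\sqrt N,C_0\sqrt N]$.
\end{lemma}

Let $\Omega$ be this event for $\mZ=\mX$, and set $\lambda=c_1s$ with $c_1$ small enough. In range (R) we use $\mA\succeq\rho\mX^\top\mX$, which gives
\begin{equation}\label{eq:condR}
\mA\succeq\lambda\mI\quad\text{on $\Omega$, for all partitions simultaneously.}
\end{equation}
In range (S) we use $\mA\succeq\mX^\top\mP\mX$. This is the Gram matrix $\mZ^\top\mZ$ of the $m$ independent rows $\sqrt{|B_a|}\,\bar\vx_a$, to which the lemma applies by (F1) and (F3). Thus
\begin{equation}\label{eq:condS}
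\sP(\mA\succeq\lambda\mI)\ge1-2e^{-m}\quad\text{for each fixed partition.}
\end{equation}

\paragraph{Truncation.}
Let $f(x)=1/\max(x,\lambda)$, and let $\widehat\mX$ be the Frobenius projection of $\mX$ onto the convex set $\{\|\mX\|\le C_0\sqrt n\}$. Define
\[
\mY=\mE^{1/2}\mX,\qquad\mG=f(\mA),\qquad\mT=\mG\widehat\mX^\top\mLa\widehat\mX .
\]

\begin{lemma}\label{lem:lip}
Fix a partition. Then $\|\mG\|\le C/s$, $\|\mY\mG\|\le C/\sqrt s$ and $\|\mT\|\le C$. As functions of $\mX$, the matrices $\mG$, $\mY\mG$, $\mY\mG\mY^\top$ and $\mT$ are Lipschitz with constants $Cs^{-3/2}$, $Cs^{-1}$, $Cs^{-1/2}$ and $Cs^{-1/2}$, respectively.
\end{lemma}
The proof is in Appendix~\ref{app:lip}. We first establish the theorem for the truncated quantities. Write
\[
\eta=\sqrt{n/(sd)},\qquad\text{so that}\qquad\max(1/s,1/d)\le\eta^2\le n/(md).
\]

\subsection{Calculating the bias}

\begin{lemma}\label{lem:bias}
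For a fixed partition and a unit vector $\vth$, we have $\big|\E\|\mT\vth\|^2-\sB\big|\le C\eta$.
\end{lemma}
The proof is in Appendix~\ref{app:bias}. For each partition $b$, let
\[
\Psi_b(\mX)=\Big(\sum_{j=1}^r\big(\|\mT\vth_j\|^2-\sB\big)^2\Big)^{1/2}.
\]
Let $\mT'$ be the matrix associated with another feature matrix $\mX'$. Since $\|\mT\|,\|\mT'\|\le C$ and the $\vth_j$ are orthonormal,
\[
\sum_j\big(\|\mT\vth_j\|^2-\|\mT'\vth_j\|^2\big)^2\le C\sum_j\|(\mT-\mT')\vth_j\|^2\le C\|\mT-\mT'\|_F^2\le\frac Cs\|\mX-\mX'\|_F^2 .
\]
Thus $\Psi_b$ is $Cs^{-1/2}$-Lipschitz, with a constant that does not depend on $r$. The same bound and (F1) show that each $\|\mT\vth_j\|^2$ has variance at most $C/s\le C\eta^2$. With Lemma~\ref{lem:bias} we get $\E\Psi_b^2\le Cr\eta^2$. Lemma~\ref{lem:transfer} now gives, for the random partition $\cB$,
\begin{equation}\label{eq:tb}
\sum_{j=1}^r\E\big(\|\mT\vth_j\|^2-\sB\big)^2\le Cr\eta^2+C\,\frac{1+\cI}{s}\le\frac Cs\Big(\frac{rn}d+\cI\Big).
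\end{equation}

\subsection{Calculating the variance}

\begin{lemma}\label{lem:var}
For a fixed partition, we have $\big|\E\|\mP\mX\mG\|_F^2/\sV-1\big|\le C\sqrt{n/(md)}$.
\end{lemma}
The proof is in Appendix~\ref{app:var}. Let $\xi=\|\mP\mX\mG\|_F/\sqrt\sV$. Since $\mP\mX=\mP\mY$, Lemma~\ref{lem:lip} and (\ref{eq:orders}) show that $\xi$ is $C/\sqrt{md}$-Lipschitz. For a fixed partition its standard deviation is therefore at most $C/\sqrt{md}$, while $|\|\xi\|_{L^2}-1|\le|\E\xi^2-1|\le C\sqrt{n/(md)}$. Hence $\E|\xi-1|\le C\sqrt{n/(md)}$. Applying Lemma~\ref{lem:transfer} to $|\xi-1|$ gives, for the random partition,
\begin{equation}\label{eq:tv}
\E\Big(\frac{\|\mP\mX\mG\|_F}{\sqrt\sV}-1\Big)^2\le C\,\frac{n+\cI}{md}.
\end{equation}

\subsection{Removing the truncation}

On $\Omega'=\Omega\cap\{\mA\succeq\lambda\mI\}$ we have $\widehat\mX=\mX$ and $\mG=\mA^{-1}$. By (\ref{eq:exact}), the bounds (\ref{eq:tb}) and (\ref{eq:tv}) then give (\ref{eq:bias}) and (\ref{eq:var}) with $\Omega'$ in place of $\Omega$. In range (R), $\Omega'=\Omega$ by (\ref{eq:condR}). In range (S), $\sP(\Omega')\ge1-C(1+\cI)/m$ by (\ref{eq:condS}) and the second part of Lemma~\ref{lem:transfer}.

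For the one-sided statement, note that $\|\mG\mA\|\le1$, and that $\mG=(\mG\mA)\mA^{-1}$ when $\mA$ is invertible. On all of $\Omega$ we therefore have $\|\mT\vth\|^2\le\Bias(\vth)$ and $\sigma^2\|\mP\mX\mG\|_F^2\le\Var$. So the negative parts of the deviations are bounded by the deviations in (\ref{eq:tb}) and (\ref{eq:tv}). This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollaries~\ref{cor:sub} and \ref{cor:prop}}

For Corollary~\ref{cor:sub}, take a maximal orthonormal family of vectors with $\E[(\Bias(\vth_j)-\sB)^2\bm 1_\Omega]>\varepsilon^2$, and let $\cV$ be its span. The size of the family is bounded by (\ref{eq:bias}) and (\ref{eq:worst}). By maximality, every unit vector orthogonal to $\cV$ satisfies the claim. For a uniform direction, apply (\ref{eq:bias}) to an independent Haar-distributed basis and divide by $d$. The argument for negative parts is identical.

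For Corollary~\ref{cor:prop}, a fixed $\rho>0$ lies in range (R) for a small fixed $\delta$. With $u=1/t_*$ we have $h_1=1/(1+u)$ and $h_2=\rho/(\rho+u)$. After multiplication by $k/d$, equation (\ref{eq:fp}) and the identity $mh_1^2(1+1/\sV)+(n-m)h_2^2=d$ become, in the limit, the two equations of the corollary. Thus $\sV\to1/v_*$ and $\alpha\to\alpha_*$. If $k>1$, substituting $h_1=(1-\alpha)d/m$ and $h_2=\alpha d/(n-m)$ in (\ref{eq:BV}) gives the stated limit for $\sB$. If $k=1$, then $\sB\to0$ directly from (\ref{eq:BV}).

The variance limit now follows from (\ref{eq:worst}). The three cases for the bias follow from (\ref{eq:bias}) with $r=1$, from the uniform case of Corollary~\ref{cor:sub}, and from Corollary~\ref{cor:sub} with $\varepsilon^2=1/\log n$. In the last case we also use that, on $\Omega$, $\sqrt{\Bias(\vth)}=\|\mT\vth\|$ is a seminorm bounded by $C\|\vth\|$. Finally, $\rho=0$ with $\psi>k$ lies in range (S), where $\sB=0$ and $\sV=d/(m-d)$.\qed

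\section{Proof of Proposition~\ref{pro:sharp}}

Constants in this section are absolute. Taking $C$ large in the hypotheses forces $n$ to be large. At $\rho=1$ we have $h_1=h_2=d/n$, so $\sV=d/(k(n-d))$. For $k=2$ we also have $\sB=(1+\kappa)/4$, where $\kappa=d/(n-d)\le1$. Both constructions use the next lemma, proved in Appendix~\ref{app:greedy}.

\begin{lemma}\label{lem:greedy}
Let $\mF\in\sR^{n\times r}$ be standard Gaussian, with $n=mk$, $m,k\ge2$ and $r\ge Ck\log m$. For either choice of sign, there is a rule depending only on $\mF\mF^\top$ that forms bags of size $k$ and satisfies
\[
\pm\big(\E\|\mP\mF\|_F^2-mr\big)\ge c\,m\sqrt{kr\log m}.
\]
\end{lemma}

\paragraph{Bias.}
Rotate so that the subspace is spanned by the first $r$ coordinates, write $\mX=[\mF,\mZ]$, and identify $\vth_0$ with a unit vector $\vth\in\sR^r$. Apply Lemma~\ref{lem:greedy} to $\mF$ with the plus sign. Put
\[
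\mW=\mF^\top\mF,\qquad\mM=\mF^\top(\mI-\mP)\mF/n,\qquad\mDe=\mM-\mI/2 .
\]
The bias is the squared norm of the least squares coefficients of $\vv=(\mI-\mP)\mF\vth$ on $\mX$. Let $\va=\mW^{-1}\mF^\top\vv$ and $\vr=\vv-\mF\va$, and let $\mZ_\perp$ be the projection of $\mZ$ orthogonal to the columns of $\mF$. The coefficients are $(\va-\mW^{-1}\mF^\top\mZ\vb,\ \vb)$ with $\vb=(\mZ_\perp^\top\mZ_\perp)^{-1}\mZ_\perp^\top\vr$. Given $\mF$, the Gaussian matrices $\mF^\top\mZ$ and $\mZ_\perp$ are independent. Rotation invariance and the mean of the inverse Wishart law give
\[
\E[\Bias(\vth_0)\,|\,\mF]=\|\va\|^2+\|\vr\|^2\,\frac{(d-r)(1+\tr\mW^{-1})}{(n-r)(n-d-1)} .
\]
Here $\va=(n\mW^{-1})\mM\vth$ and $\|\vr\|^2/n=\vth^\top(\mM-\mM(n\mW^{-1})\mM)\vth$. By the standard estimates for Gaussian singular values, $\|n\mW^{-1}-\mI\|=O(\sqrt{r/n})$ and $\|\mM\|\le\|\mW\|/n=O(1)$ in $L^8$. Hence
\[
\E\Bias(\vth_0)=\E\,\vth^\top\big(\kappa\mM+(1-\kappa)\mM^2\big)\vth+O(\sqrt{r/n})
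=\sB+\frac{\E\tr\mDe+(1-\kappa)\E\|\mDe\|_F^2}{r}+O(\sqrt{r/n}).
\]
The second equality holds because the rule depends only on $\mF\mF^\top$, which makes the law of $\mM$ invariant under orthogonal conjugation.

Lemma~\ref{lem:greedy} gives $\E\tr\mDe\le-c\sqrt{r\log n}$. For a fixed partition, $\E\|\mDe\|_F^2=r(r+1)/(2n)\le1$. If $\mF$ is replaced by its projection onto $\{\|\mF\|\le3\sqrt n\}$, then $\|\mDe\|_F$ becomes $6/\sqrt n$-Lipschitz. This replacement matters only on an event of probability at most $e^{-n/2}$, whose contribution is $O(1)$ by Cauchy--Schwarz. Lemma~\ref{lem:transfer} therefore gives $\E\|\mDe\|_F^2\le C\log n$ for our rule. We conclude that
\[
\E\Bias(\vth_0)\le\sB-c\sqrt{\log n/r}+C\log n/r+C\sqrt{r/n}.
\]
In the stated range of $r$, the last two terms total at most half of the negative term.

\paragraph{Variance.}
Now put $\mW=\mX^\top\mX$ and $\mU=\mX\mW^{-1/2}$. These matrices are independent, and $\mU\mU^\top$ is a uniformly random projection of rank $d$. Let the rule minimize $\|\mP\mU\|_F^2$ over partitions into bags of size $k$. For symmetric $\mM\in\sR^{n\times n}$, define $\Phi(\mM)=\max_\mP\tr((\mI/k-\mP)\mM)$, with the maximum over the same partitions. By (\ref{eq:exact}),
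\begin{equation}\label{eq:phi}
\E\Var=\sigma^2\,\E\tr(\mU^\top\mP\mU\mW^{-1})=\sigma^2\,\frac{d/k-\E\Phi(\mU\mU^\top)}{n-d-1}.
\end{equation}
The function $\Phi$ is convex, positively homogeneous, and unchanged by adding multiples of $\mI$. The same is true of $\bar\Phi(\mM)=\E\Phi(\mO\mM\mO^\top)$, with $\mO$ Haar orthogonal. Moreover $\bar\Phi\ge0$ by Jensen's inequality.

Suppose that $\|\mX\|^2\le9n$, and choose $b$ so that $\mX\mX^\top/(18n)+b\mI$ has trace $d$. Then $0\le b\le d/n\le1/2$, so the eigenvalues of this matrix lie in $[0,1]$. It is therefore a convex combination of projections of rank $d$, and convexity gives $\bar\Phi(\mX\mX^\top)\le18n\,\E\Phi(\mU\mU^\top)$. Take expectations and use rotation invariance, followed by Lemma~\ref{lem:greedy} with the minus sign:
\[
18n\,\E\Phi(\mU\mU^\top)\ge\E\big[\Phi(\mX\mX^\top)\bm 1\{\|\mX\|^2\le9n\}\big]\ge c\,m\sqrt{kd\log m}-2nd\,e^{-n/4}.
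\]
The last term comes from $\Phi(\mX\mX^\top)\le\|\mX\|_F^2$ and Cauchy--Schwarz. Thus $\E\Phi(\mU\mU^\top)\ge c(d/k)\sqrt{k\log m/d}$. Inserting this in (\ref{eq:phi}) proves the claim, since $(n-d)/(n-d-1)=1+O(1/n)$.\qed

\section{Proof of Theorem~\ref{thm:resp} and Corollary~\ref{cor:sort}}

Complete $\mU$ to an orthogonal matrix $[\mU,\mU_\perp]$ and put $\mZ=\mX\mU_\perp$. Given $(\mF,\vy,\cB)$, the matrix $\mZ$ is standard Gaussian of size $n\times(d-p)$. We condition on these variables and use the notation of Appendix~\ref{app:main} for $\mZ$, so that $\mG=f(\mZ^\top\mE\mZ)$. Replacing $d$ by $d-p$ changes $t_*$ by $O(1/n)$. Put $\mR_*=(\mI+t_*\mE)^{-1}$, so that $\mH=t_*\mE\mR_*$.

The matrices $\E[\mZ\mG\mZ^\top]$ and $\E[\mZ\mG^2\mZ^\top]$ commute with every orthogonal matrix that commutes with $\mP$. Hence they are linear combinations of $\mP$ and $\mI-\mP$, determined by their traces against these two projections. The traces are computed in (\ref{eq:T1})--(\ref{eq:tq}) below. Since $m,\,n-m,\,s,\,d\asymp n$, those estimates give, in operator norm,
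\[
\E[\mZ\mG\mZ^\top]=t_*\mR_*+O(n^{-1/2}),\qquad n\,\E[\mZ\mG^2\mZ^\top]=\frac{nt_*^2}{D}\mR_*^2+O(n^{-1/2}).
\]
By Lemma~\ref{lem:lip} and $\|\mE^{-1}\|\le1/\rho$, the bilinear forms of $\mZ\mG\mZ^\top$ and $n\mZ\mG^2\mZ^\top$ at fixed unit vectors are $O(n^{-1/2})$-Lipschitz in $\mZ$. Apply (F1) to an orthonormal basis of the span of $\mE\mP\vy$ and the columns of $\mE\mF$. This span has dimension at most $p+1$. So, uniformly over the vectors $\vr=\mP\vy-\mF\va$ with $\va\in\sR^p$,
\begin{align}
\vr^\top(\mE-\mE\mZ\mG\mZ^\top\mE)\vr&=\vr^\top\mH\vr/t_*+O_P(n^{-1/2})\|\vr\|^2,\label{eq:prof}\\
\|\mG\mZ^\top\mE\vr\|^2&=\|\mH\vr\|^2/D+O_P(n^{-3/2})\|\vr\|^2.\label{eq:bnorm}
\end{align}

With probability tending to one, $\mG=(\mZ^\top\mE\mZ)^{-1}$. Write $\vth=\mU\va+\mU_\perp\vb$. For given $\va$, the loss is minimized at $\vb=\mG\mZ^\top\mE\vr$, and $n$ times the minimum is the left side of (\ref{eq:prof}). Since $\|\mF\|,\|\vy\|=O_P(\sqrt n)$, this quadratic function of $\va$ has coefficients within $O_P(\sqrt n)$ of those of $\vr^\top\mH\vr/t_*$. Also $\mF^\top\mH\mF\succeq h_2\mF^\top\mF\succeq cn\mI$ with probability tending to one. The optimal $\va$ is therefore $\widehat\va+O_P(n^{-1/2})$, and $\widehat\va=O_P(1)$. The theorem follows from $\|\thin-\vth_0\|^2=\|\va-\va_0\|^2+\|\vb\|^2$ and (\ref{eq:bnorm}).\qed

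\paragraph{Proof of Corollary~\ref{cor:sort}.}
Let $\vf$ be the Gaussian vector of scores. The ranges of $\vf$ over the bags sum to at most its total range. So $\|(\mI-\mP)\vf\|^2\le k(\max_if_i-\min_if_i)^2=O_P(\log n)$.

For the pilot model take $p=2$, $\mF=[\vf,\vf']$ and $\va_0=(\gamma,\sqrt{1-\gamma^2})$. The vectors $\vf'$ and $\vw$ are independent of each other and of $(\vf,\cB)$. The law of large numbers gives $\widehat\va=(\gamma,(1-\alpha)\sqrt{1-\gamma^2})+o_P(1)$. Up to a vector of norm $o_P(\sqrt n)$,
\[
\mP\vy-\mF\widehat\va=\sqrt{1-\gamma^2}\,\big(\alpha\mP-(1-\alpha)(\mI-\mP)\big)\vf'+\mP\vw .
\]
A second use of the law of large numbers gives the first formula.

For the response take $p=1$ and $\mF=\vg=\mX\vth_0$. Then $\vg=\vy/(1+\sigma^2)+\vg'$, where $\vg'$ is independent of $\vy$ and has i.i.d.\ entries of variance $\sigma^2/(1+\sigma^2)$. After division by $n$, the quantities $\|(\mI-\mP)\vg\|^2$, $\|\mP\vg\|^2$, $\vg^\top\mP\vy$ and $\|\mP\vy\|^2$ converge in probability to $\nu$, $1-\nu$, $1$ and $1+\sigma^2$. Substituting in Theorem~\ref{thm:resp} gives the second formula.\qed

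\section{Proof of intermediate lemmas}

\subsection{Proof of Lemma~\ref{lem:sv}}\label{app:sv}

For unit vectors $\vu,\vv$, the variable $\vu^\top\mZ\vv$ is centered and $1$-Lipschitz. By (F1) and a union bound over $1/4$-nets, $\|\mZ\|\le C_0\sqrt N$ with probability at least $1-e^{-N}$.

For a fixed unit vector $\vv$, the density of $\mZ\vv$ is at most $(\sqrt2K)^N$. Hence $\sP(\|\mZ\vv\|\le2\epsilon\sqrt N)\le(C\epsilon)^N$. Take an $\epsilon/C_0$-net of the sphere with at most $(3C_0/\epsilon)^d$ points. If $\|\mZ\|\le C_0\sqrt N$ and the smallest singular value is at most $\epsilon\sqrt N$, then some net point has $\|\mZ\vv\|\le2\epsilon\sqrt N$. This has probability at most $C^N\epsilon^{N-d}\le(C\epsilon^{\delta/(1+\delta)})^N$, which is below $e^{-N}$ for a small constant $\epsilon=c_0$.\qed

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

The norm bounds follow from $f\le1/\lambda$, $|x|f(x^2)\le\lambda^{-1/2}$ and $\|\widehat\mX^\top\mLa\widehat\mX\|\le C_0^2\rho n\le Cs$.

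The functions $f(x^2)$, $xf(x^2)$ and $x^2f(x^2)$ have Lipschitz constants at most $2\lambda^{-3/2}$, $\lambda^{-1}$ and $2\lambda^{-1/2}$. Applied to the symmetric matrix $\left(\begin{smallmatrix}0&\mY\\\mY^\top&0\end{smallmatrix}\right)$, they produce $\mG$, $\mY\mG$ and $\mY\mG\mY^\top$, respectively, as blocks. So (F4) gives the first three Lipschitz bounds.

Projection onto a convex set is $1$-Lipschitz, so $\widehat\mX^\top\mLa\widehat\mX$ is Lipschitz with constant $2C_0\rho\sqrt n\le C\sqrt s$. Therefore $\mT$ is Lipschitz with constant $Cs^{-3/2}\cdot s+Cs^{-1}\cdot\sqrt s$.\qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

We always have $\E\|\mP\mX\mG\|_F^2\le md/\lambda^2\le C\sV$. We may therefore assume that $n/(md)$, and hence $\eta$, is below a small constant. Steps 1--3 use only that $\eta$ is small, and they are reused in the proof of Lemma~\ref{lem:bias}.

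\paragraph{Notation.}
We write $\xi=\OL(a)$ if the Euclidean or Frobenius norm of $\xi$ has $L^p$ norm at most $C_pa$ for every $p\ge1$, uniformly in the indices. Such bounds can be added and multiplied. Put $\omega=\sqrt d/s$. Since $d/s\le1/\delta$,
\begin{equation}\label{eq:omega}
\omega\sqrt d\le C,\qquad\omega\le\omega\sqrt{n/s}\le C\eta .
\end{equation}
Let $\cM$ be the commutative algebra spanned by $\mP$ and $\mI-\mP$. The matrix $\mP$ is stochastic, so every $\mM\in\cM$ has absolute row sums at most $3\|\mM\|$.

Let $\mX_i$ be $\mX$ with row $i$ set to zero, and put $\mA_i=\mX_i^\top\mE\mX_i$ and $\mG_i=f(\mA_i)$. Call \emph{good} the event that $\Omega$ holds and $\mA,\mA_1,\dots,\mA_n\succeq\lambda\mI$. Apply Lemma~\ref{lem:sv} as in (\ref{eq:condR}) and (\ref{eq:condS}), now also with one row deleted in range (R) and with one bag deleted in range (S). For small $c_1$, the good event fails with probability at most $Ce^{-cn}$ or $Ce^{-cm}$, respectively. In range (S), $\eta\le1$ implies $n\le sd\le2m^2$. So the failure probability is at most $Ce^{-c\sqrt n}$ in both ranges.

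All variables below are $\OL(n^C)$. An identity valid on the good event therefore holds everywhere up to an error $\OL(n^{-100})$. Since $\omega\ge1/n$, we absorb such errors without comment.

We use the following decoupling inequality. Let $i\ne j$, and let $\mJ_i,\mJ_j$ be matrix-valued functions of $\mX$, with all moments finite, that do not depend on $\vx_i$ and $\vx_j$, respectively. Then
\begin{equation}\label{eq:dec}
\big|\E\langle\mJ_i\vx_i,\mJ_j\vx_j\rangle\big|\le\E\|\mJ_i-\mJ_j\|_F^2 .
\end{equation}
To prove it, let $\E_j$ denote integration over $\vx_j$. The expectation on the left is unchanged if $\mJ_i$ is replaced by $\mJ_i-\E_j\mJ_i$ and $\mJ_j$ by $\mJ_j-\E_i\mJ_j$, because each extra term is linear in $\vx_i$ or in $\vx_j$. Now apply Cauchy--Schwarz and isotropy. Finally, $\E\|\mJ_i-\E_j\mJ_i\|_F^2\le\E\|\mJ_i-\mJ_j\|_F^2$, since $\E_j$ is the $L^2$ projection onto functions that do not depend on $\vx_j$. The same holds with $i$ and $j$ exchanged.

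\paragraph{Step 1: a leave-one-out identity.}
Put $t=\E\tr\mG$, $q=\E\tr\mG^2$ and $\mR=(\mI+t\mE)^{-1}$. Then $t\le Cd/s\le C$ and $q\le C\omega^2$. Let
\[
\vu_i=\sum_jE_{ij}\vx_j,\qquad\vb_i=\sum_{j\ne i}E_{ij}\vx_j,\qquad\text{so that}\qquad\mA-\mA_i=\vx_i\vu_i^\top+\vb_i\vx_i^\top .
\]
By (F1), $\mX^\top\vc=\OL(\sqrt d\|\vc\|)$ for deterministic $\vc$. So $\vx_i,\vu_i,\vb_i=\OL(\sqrt d)$. Since $f$ is $\lambda^{-2}$-Lipschitz, (F4) gives
\begin{equation}\label{eq:GGi}
\mG-\mG_i=\OL(\omega^2).
\end{equation}
We claim that
\[
\tau_i:=\vx_i^\top\mG_i\vx_i-t=\OL(\omega),\qquad\gamma_i:=\vx_i^\top\mG_i\vb_i=\OL(\omega).
\]
The second bound follows from (F1), because $\vx_i$ is independent of $\mG_i\vb_i=\OL(\omega)$. For the first, (F2) applied to $\vx_i$ gives $\vx_i^\top\mG_i\vx_i-\tr\mG_i=\OL(\omega)$. Next, $\tr\mG_i-\tr\mG=\OL(\sqrt d\,\omega^2)=\OL(\omega)$. Finally, $\tr\mG-t=\OL(\sqrt d\,s^{-3/2})=\OL(\omega)$ by Lemma~\ref{lem:lip} and (F1).

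On the good event, $\mG_i=\mG+\mG_i(\mA-\mA_i)\mG$. Multiplying by $\vx_i^\top$ gives
\[
\vx_i^\top\mG_i=(1+\gamma_i)\vx_i^\top\mG+(t+\tau_i)\vu_i^\top\mG .
\]
Let $\mXi$ be the matrix with rows $\vx_i^\top\mG_i$, and let $\mDe=\diag(\tau_i)\mE+\diag(\gamma_i)$. Then
\begin{equation}\label{eq:loo}
\mXi=(\mI+t\mE+\mDe)\mX\mG,\qquad\text{that is,}\qquad\mX\mG=\mR\mXi-\mR\mDe\mX\mG .
\end{equation}
Each row of $\mDe\mX\mG$ is $\OL(\omega^2)$, so $\mDe\mX\mG=\OL(\sqrt n\,\omega^2)$.

\paragraph{Step 2: traces.}
Let $\mM\in\cM$ with $\|\mM\|\le1$. The expectation $\E\,\vx_i^\top\mG_i\vx_j$ is zero for $j\ne i$ and is $t+O(\omega)$ for $j=i$. Also $\E\|\mM\mR\mX\|_F^2\le d\|\mM\|_F^2$. So (\ref{eq:loo}) and Cauchy--Schwarz give
\begin{equation}\label{eq:T1}
\E\tr(\mM\mX\mG\mX^\top)=t\tr(\mM\mR)+O\big(\omega\tr|\mM|+\sqrt{dn}\,\omega^2\|\mM\|_F\big).
\end{equation}
By (\ref{eq:GGi}), $\E\|\mG_i\vx_i\|^2=\E\|\mG_i\|_F^2=q+O(\omega^3)$. By (\ref{eq:dec}) and (\ref{eq:GGi}), $\E\langle\mG_i\vx_i,\mG_j\vx_j\rangle=O(\omega^4)$ for $i\ne j$. The row sum bound for $(\mM\mR)^2$ then gives
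\[
\E\|\mM\mR\mXi\|_F^2=q\|\mM\mR\|_F^2+O(\omega^3\|\mM\|_F^2+n\omega^4).
\]
Using (\ref{eq:loo}) again, and $\|\mM\|_F\le\sqrt n$, we obtain
\begin{equation}\label{eq:T2}
\E\|\mM\mX\mG\|_F^2=q\|\mM\mR\|_F^2+O\big(\sqrt n\,\omega^3\|\mM\|_F+n\omega^4\big).
\end{equation}

\paragraph{Step 3: the values of $t$ and $q$.}
Take $\mM=\mE$ in (\ref{eq:T1}). The trace on the left equals $d$ on the good event, and $\|\mE\|_F^2\le s$. By (\ref{eq:omega}) and $\eta\ge d^{-1/2}$, we get $\varphi(t)=d+O(d\eta)$. Both $t$ and $t_*$ are bounded, so $\varphi'\asymp s$ between them. Thus $|t-t_*|\le C\eta d/s$, and in particular $t\asymp d/s$.

Next take $\mM=\mE^{1/2}$ in (\ref{eq:T2}). On the good event $\|\mE^{1/2}\mX\mG\|_F^2=\tr\mG$. So $t=q\varphi'(t)+O(s\omega^2\eta)$, and $s\omega^2=d/s$. Since $\varphi'(t)/\varphi'(t_*)=1+O(\eta)$, we have shown that
\begin{equation}\label{eq:tq}
t=t_*(1+O(\eta)),\qquad q=\frac{t_*^2}{D}(1+O(\eta)).
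\end{equation}

\paragraph{Step 4: conclusion.}
Take $\mM=\mP$ in (\ref{eq:T2}). By (\ref{eq:tq}), the main term is $mq/(1+t)^2=\sV(1+O(\eta))$. The error is of order $m\omega^2(\omega\sqrt{n/m}+\omega^2n/m)$. Since $m\omega^2\asymp\sV$ and $\omega^2\le C/d$, this is $O(\sV\sqrt{n/(md)})$.\qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Both $\|\mT\|$ and $\sB$ are bounded, so we may assume that $\eta$ is below a small constant. We keep the notation of Appendix~\ref{app:var}. Define
\[
\alpha_t=\frac{\tr(\mR\mLa)}{\tr(\mR\mE)}\in[0,1],\qquad\mN_0=\mI-\mP-\alpha_t\mI,\qquad\mN=\mE\mN_0=\mLa-\alpha_t\mE .
\]
Then $\|\mN_0\|\le1$ and $\tr(\mR\mN)=0$. Put
\[
\vg=\mX\vth,\qquad\vv=\mN\vg,\qquad\vbe=\mG\mX^\top\vv,\qquad\vbe_i=\mG_i\mX_i^\top\mN\mX_i\vth,\qquad z_i=\vx_i^\top\vbe_i .
\]
On the good event, $\mT\vth=\alpha_t\vth+\vbe$. It thus suffices to compute $\mu=\E\,\vth^\top\vbe$ and $\kappa=\E\|\vbe\|^2$.

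We have $\vbe=(\mY\mG)^\top\mE^{1/2}\mN_0\vg$, and $\mE^{1/2}\mN_0\vg=\OL(\sqrt s)$ by (F1). So Lemma~\ref{lem:lip} gives $\vbe=\OL(1)$, and likewise $\vbe_i=\OL(1)$. By (F1), we also have $g_i,v_i,z_i=\OL(1)$.

\paragraph{Step 1: the fitted values.}
With $\vb_i'=\sum_{j\ne i}N_{ij}\vx_j=\OL(\sqrt d)$, we have
\begin{equation}\label{eq:rhs}
\mX^\top\vv=\mX_i^\top\mN\mX_i\vth+\vx_iv_i+\vb_i'g_i .
\end{equation}
As for $\gamma_i$, we have $\vx_i^\top\mG_i\vb_i'=\OL(\omega)$. So the $i$-th entry of $\mXi\mX^\top\vv$ is $z_i+tv_i+\OL(\omega)$. By (\ref{eq:loo}),
\[
(\mI+t\mE)\mX\vbe=\mXi\mX^\top\vv-\mDe\mX\vbe .
\]
The entries $(\mDe\mX\vbe)_i=\tau_i\vu_i^\top\vbe+\gamma_i\vx_i^\top\vbe$ are $\OL(\omega\sqrt d)=\OL(1)$. The matrices $\mR$ and $\mE$ have bounded absolute row sums, so $\vx_i^\top\vbe=\OL(1)$ and $\vu_i^\top\vbe=(\mE\mX\vbe)_i=\OL(1)$. This in turn improves the bound on $(\mDe\mX\vbe)_i$ to $\OL(\omega)$. Therefore
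\begin{equation}\label{eq:fit}
\mX\vbe=\mR(\vz+t\mN\vg+\ve),\qquad\text{where}\quad\ve=\OL(\sqrt n\,\omega)=\OL(\sqrt s\,\eta).
\end{equation}

\paragraph{Step 2: second moments.}
By (\ref{eq:rhs}), on the good event
\[
\mA_i(\vbe-\vbe_i)=\vx_iv_i+\vb_i'g_i-\vx_i(\vu_i^\top\vbe)-\vb_i(\vx_i^\top\vbe).
\]
The right side is $\OL(\sqrt d)$, so $\vbe-\vbe_i=\OL(\omega)$. Using isotropy and (\ref{eq:dec}), for $i\ne j$ we get
\[
\E z_i^2=\kappa+O(\omega),\qquad\E z_iz_j=O(\omega^2),\qquad\E z_ig_i=\mu+O(\omega),\qquad\E z_ig_j=0 .
\]
Let $\mM\in\cM$ satisfy $-C\mE\preceq\mM\preceq C\mE$. Then $\sum_i|M_{ii}|\le Cs$ and $\sum_{i,j}|M_{ij}|\le Cn$. By (\ref{eq:omega}),
\begin{equation}\label{eq:mom}
\E\,\vz^\top\mM\vz=\kappa\tr\mM+O(s\eta),\qquad\E\,\vz^\top\mM\vg=\mu\tr\mM+O(s\eta),\qquad\E\,\vg^\top\mM\vg=\tr\mM .
\end{equation}
In particular, $\mM\vz$ and $\mM\vg$ have $L^2$ norm $O(\sqrt s)$. Hence $\ve^\top\mM\vz$, $\ve^\top\mM\vg$ and $\ve^\top\mM\ve$ all have expectation $O(s\eta)$.

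\paragraph{Step 3: the normal equations.}
On the good event, $\mX^\top(\mE\mX\vbe-\vv)=0$. By (\ref{eq:fit}) and $\mI-t\mE\mR=\mR$, this reads
\[
\mX^\top\mE\mR\,(\vz+\ve-\mN_0\vg)=0 .
\]
Multiply by $\vth^\top$ and take expectations using (\ref{eq:mom}). This gives $\mu\tr(\mE\mR)=\tr(\mR\mN)+O(s\eta)$. Since $\tr(\mR\mN)=0$ and $\tr(\mE\mR)\asymp s$, we get $\mu=O(\eta)$.

Multiplying by $\vbe^\top$ instead, and using (\ref{eq:fit}), gives
\[
(\vz+t\mN\vg+\ve)^\top\mE\mR^2(\vz+\ve-\mN_0\vg)=0 .
\]
The cross terms between $\vz$ and $\vg$ have expectation $O(s\eta)$, because $\mu=O(\eta)$. So $\kappa\,\varphi'(t)=t\|\mR\mN\|_F^2+O(s\eta)$. We conclude that
\[
\E\|\mT\vth\|^2=\alpha_t^2+\frac{t\,\|\mR\mN\|_F^2}{\varphi'(t)}+O(\eta).
\]

By (\ref{eq:tq}), replacing $t$ by $t_*$ multiplies the eigenvalues of $\mR$ by $1+O(\eta)$. It therefore changes $\alpha_t$ by $O(\eta)$, $\|\mR\mN\|_F^2$ by $O(s\eta)$, and the right side above by $O(\eta)$. At $t=t_*$ we have $\alpha_t=\alpha$, $t_*\varphi'(t_*)=D$ and
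\[
t_*^2\|\mR\mN\|_F^2=\alpha^2mh_1^2+(1-\alpha)^2(n-m)h_2^2 .
\]
Hence $\E\|\mT\vth\|^2=\sB+O(\eta)$.\qed

\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

Process the rows $\vf_i$ of $\mF$ in order, in $k$ rounds of $m$ rows, giving each bag one row per round. In the first round, row $a$ goes to bag $a$. Let $\mS_a$ denote the current sum of the rows in bag $a$. In later rounds, the arriving row $\vf_i$ goes to the bag $a(i)$ that maximizes $\pm\vf_i^\top\mS_a$ among the bags not yet served in that round. This rule depends only on $\mF\mF^\top$. Expanding the squared norms of the final sums gives
\[
k\|\mP\mF\|_F^2=\|\mF\|_F^2+2\sum_{i>m}\vf_i^\top\mS_{a(i)},
\]
where $\mS_{a(i)}$ is evaluated just before row $i$ is added.

Fix $1\le\ell<k$. For two fixed disjoint sets of $\ell$ rows, the squared distance between their sums has law $2\ell\chi^2_r$. It is below $\ell r$ with probability at most $e^{-r/16}$. There are at most $(em)^{2k}$ such pairs of sets. Since $r\ge Ck\log m$, with probability at least $1/2$ all these distances are at least $\sqrt{\ell r}$.

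Consider a row $\vf_i$ that arrives in round $\ell+1$ when $N$ bags are available. It is independent of the earlier rows, so the conditional mean of $\pm\vf_i^\top\mS_{a(i)}$ given those rows is nonnegative. With probability at least $1/2$, the sums of the available bags are $\sqrt{\ell r}$-separated. In that case (F5) shows that the conditional mean is at least $c\sqrt{\ell r\log N}$. Therefore
\[
\pm\big(\E\|\mP\mF\|_F^2-mr\big)\ge\frac ck\sum_{\ell=1}^{k-1}\sum_{N=1}^m\sqrt{\ell r\log N}\ge c'\,m\sqrt{kr\log m},
\]
which proves the lemma.\qed

\end{document}
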